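# Logarithmic penalty in optimal control: an elementary proof of the $\varepsilon\log\varepsilon$ expansion for a model example

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a scalar model problem with one regular junction, Alvarez, Bonnans and Laurent-Varin showed that a logarithmic penalty of weight $\varepsilon$ moves the costate, the state, the junction point and (in $L^1$) the control by amounts of order $\varepsilon|\log\varepsilon|$. We give a short proof that replaces their restoration theorem by the inequality $\min\{u,v\}\le\sqrt{uv}$ and a quadratic equation. It also gives the next term of the costate and the sharp constant in the $L^1$ error. For the vector-valued version of their example, we compute the leading variation of the costate when the reference control is $C^1$ and all junctions are regular and interior.

**Key-words:** Optimal control, logarithmic penalty, central path, junction point, asymptotic expansion.

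## 1 Introduction

A constraint $u\ge0$ on a control can be approximated by adding $-\varepsilon\log u$ to the running cost. This note concerns the resulting error for the problem

$$
\operatorname*{Min}_{u\ge 0}\ J_\varepsilon(u):=\int_0^1\Big[\tfrac12(u(t)-2t)^2-\varepsilon\log u(t)\Big]\mathrm dt+\tfrac12y(1)^2;\qquad \dot y=u,\quad y(0)=\tfrac34. \tag{1}
$$

Controls belong to $L^2(0,1)$, and the logarithmic term is omitted when $\varepsilon=0$.

Convergence of penalized solutions was studied by Bonnans and Guilbaud [3] and by Weiser [6]. Alvarez, Bonnans and Laurent-Varin [2] introduced example (1) in order to find a precise rate. Their main result [2, Proposition 3] is that the costate, which is constant in time, satisfies

$$
p_\varepsilon=1-\tfrac13\varepsilon\log\varepsilon+\tfrac13\varepsilon+O\big((\varepsilon\log\varepsilon)^2\big)\qquad(\varepsilon\downarrow0). \tag{2}
$$

From it they derive estimates for the junction point and the control. Later, Alvarez, Bolte, Bonnans and Silva [1] obtained first-order expansions and error bounds for linear-quadratic problems with general interior penalties, under a strict complementarity condition. Bonnans and Silva [4] treated semilinear elliptic problems.

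In [2], the number $p_\varepsilon$ is the root of an equation $F(p,\varepsilon)=0$ that is not differentiable in $\varepsilon$ at $0$. To expand this root, the authors prove a "restoration theorem", a variant of Graves' theorem, by a Newton-type iteration. They deduce a corollary with a remainder bound. They then split $F$ into two parts and estimate the modulus of strict differentiability of each.

We start from the same equation and need none of these steps. In particular, the restoration theorem is neither used nor reproved, and no implicit function theorem takes its place. We write the error in the control as a minimum of two terms, which gives $0<p_\varepsilon-1\le\sqrt\varepsilon$ at once. This rough bound makes the equation quadratic up to $O(\varepsilon^2)$, and solving it gives a sharper form of (2).

Sections 2 and 3 contain the complete proof. Section 4 is a complement on the vector-valued problem proposed in [2].

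## 2 An elementary identity

**Lemma 1.** *Let $\varepsilon>0$. For each $x\in\mathbb R$ there is exactly one pair $u,v>0$ with $u-v=x$ and $uv=\varepsilon$. The function $\phi_\varepsilon:x\mapsto u$ is smooth and increasing, and*

$$
\phi_\varepsilon=\big(\tfrac12\phi_\varepsilon^2+\varepsilon\log\phi_\varepsilon\big)'. \tag{3}
$$

*Proof.* The map $u\mapsto x=u-\varepsilon/u$ is an increasing diffeomorphism from $(0,\infty)$ onto $\mathbb R$, and $u\,\mathrm dx=(u+\varepsilon/u)\,\mathrm du$. ■

**Remark.** The function $\phi_\varepsilon(x)=\frac12(x+\sqrt{x^2+4\varepsilon})$ is the Chen–Harker–Kanzow–Smale smoothing of $[x]_+=\max\{x,0\}$; see for instance [5]. The bound $\min\{u,v\}\le\sqrt\varepsilon$ is its standard error estimate. Up to a constant, the primitive in (3) is the one in [2, (30)–(32)], written in terms of $u$.

## 3 Model example

As in [2], we begin with the optimality system of (1). Writing $p$ for the costate and $\lambda=-v$ for the multiplier, it is

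$$
u,v\ge0,\qquad uv=\varepsilon,\qquad u-v=2t-p,\qquad p=\tfrac34+\int_0^1u\,\mathrm dt. \tag{4}
$$

For $\varepsilon=0$ it is solved by $p_0=1$, $u_0=[2t-1]_+$ and $v_0=[1-2t]_+$. For $\varepsilon>0$ the first three conditions give $u=\phi_\varepsilon(2t-p)$. The right side of the last equation is then continuous and decreasing in $p$, so (4) has exactly one solution $(u_\varepsilon,v_\varepsilon,p_\varepsilon)$.

In both cases $u$ is the unique optimal control. Indeed, for any competitor $u+h$, expanding the squares and using (4) gives

$$
J_\varepsilon(u+h)-J_\varepsilon(u)\ge\tfrac12\|h\|_{L^2}^2+\int_0^1\big[vh-\varepsilon\log(1+h/u)\big]\mathrm dt .
$$

For $\varepsilon>0$ the integrand is nonnegative because $\log(1+s)\le s$. For $\varepsilon=0$ it is $vh=v(u+h)\ge0$.

**Proposition 2.** *As $\varepsilon\downarrow0$, the costate of problem (1) satisfies*

$$
p_\varepsilon=1+\tfrac13\varepsilon(1-\log\varepsilon)+\tfrac1{18}\varepsilon^2(1-\log\varepsilon)^2+O(\varepsilon^2). \tag{5}
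$$

*In particular (2) holds, and the order of its remainder cannot be improved.*

*Proof.* Let $0<\varepsilon\le\frac14$, and write $u=u_\varepsilon$, $v=v_\varepsilon$ and $\delta=p_\varepsilon-1$. By (4), the error $w:=u-u_0$ satisfies

$$
w=\min\{u,\ u-(2t-1)\}=\min\{u,\ v-\delta\},\qquad \int_0^1w\,\mathrm dt=\delta. \tag{6}
$$

If $\delta\le0$, the first formula gives $w>0$, contradicting the second. So $\delta>0$, and $w\le\min\{u,v\}\le\sqrt{uv}$. Hence

$$
-\delta<w\le\sqrt\varepsilon,\qquad 0<\delta\le\sqrt\varepsilon. \tag{7}
$$

Next, (3) and $u(0)=\varepsilon/v(0)$ give

$$
1+4\delta=4\int_0^1u\,\mathrm dt=u(1)^2-u(0)^2+2\varepsilon\log\frac{u(1)v(0)}{\varepsilon}. \tag{8}
$$

Both $u(1)=1-\delta+v(1)$ and $v(0)=1+\delta+u(0)$ exceed $\frac12$. Since $uv=\varepsilon$, both $v(1)$ and $u(0)$ are at most $2\varepsilon$. Using $\delta^2\le\varepsilon$, we get

$$
u(1)v(0)=1-\delta^2+O(\varepsilon)=1+O(\varepsilon).
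$$

Squaring $u(1)-v(1)=1-\delta$ gives $u(1)^2=(1-\delta)^2+2\varepsilon+O(\varepsilon^2)$. Thus (8) becomes

$$
1+4\delta=(1-\delta)^2+2\varepsilon(1-\log\varepsilon)+O(\varepsilon^2).
$$

Since $\delta<3$, solving this quadratic equation gives

$$
\delta=3-\sqrt{9-2\varepsilon(1-\log\varepsilon)+O(\varepsilon^2)}.
$$

Now (5) follows from $3-\sqrt{9-2s}=s/3+s^2/18+O(s^3)$. ■

The other estimates can be read off from (6) and (7). Let $y_\varepsilon$ be the optimal state. Following [2], we take $t_\varepsilon=p_\varepsilon/2$ as the perturbed junction point. It is the time at which $u_\varepsilon=v_\varepsilon=\sqrt\varepsilon$.

**Corollary 3.** *In problem (1), let $0<\varepsilon\le\frac14$ and $\delta=p_\varepsilon-1$, so that $\delta\sim\frac13\varepsilon|\log\varepsilon|$ as $\varepsilon\downarrow0$. Then:*

*(i) $t_\varepsilon=\frac12-\frac16\varepsilon\log\varepsilon+O(\varepsilon)$, and $\sqrt\varepsilon-\delta=(u_\varepsilon-u_0)(t_\varepsilon)\le\|u_\varepsilon-u_0\|_{L^\infty}\le\sqrt\varepsilon$.*

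*(ii) $u_\varepsilon-u_0$ is $O(\varepsilon)$ on $[0,\frac12)$ and $-\delta+O(\varepsilon)$ on $(\frac12,1]$, uniformly on compact subsets.*

*(iii) $\|u_\varepsilon-u_0\|_{L^1}\le2\delta$, and $\|u_\varepsilon-u_0\|_{L^1}\sim\frac23\varepsilon|\log\varepsilon|$.*

*(iv) $\delta\le\|y_\varepsilon-y_0\|_{L^\infty}\le2\delta$.*

*(v) $\|\lambda_\varepsilon-\lambda_0\|_{L^1}=2\delta$, and $\sqrt\varepsilon\le\|\lambda_\varepsilon-\lambda_0\|_{L^\infty}\le\sqrt\varepsilon+\delta$.*

*Proof.* (i) Use (5), then (6) at $t=t_\varepsilon$, then (7).

(ii) For $t<\frac12$ we have $w=\varepsilon/v$ with $v>1-2t$. For $t>\frac12$ we have $w=\varepsilon/u-\delta$ with $u>2t-1-\delta$.

(iii) Since $w=u>0$ on $[0,\frac12]$, (6) gives

$$
\|w\|_{L^1}=\delta+2\delta\int_{1/2}^1[-w/\delta]_+\,\mathrm dt .
$$

The integrand is at most $1$ by (7), and it tends to $1$ on $(\frac12,1]$ by (ii). So the integral is at most $\frac12$, and it tends to $\frac12$ by dominated convergence.

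(iv) We have $(y_\varepsilon-y_0)(t)=\int_0^tw$. This equals $\delta$ at $t=1$ and is bounded in absolute value by $\|w\|_{L^1}$.

(v) By (4) and (7), $\lambda_0-\lambda_\varepsilon=w+\delta>0$. Apply (6) and (i). ■

**Remark.** Three details matter when comparing with Section 3 of [2].

- The penalized example is displayed there with the factor $\frac12$ also multiplying the logarithm. We use the normalization of [2, (2) and (25)], on which the computations there are based.
- The pointwise bound $O(\varepsilon|\log\varepsilon|)$ for $u_\varepsilon-u_0$ is stated there to be uniform over $t\ne t_\varepsilon$. Continuity and (i) rule this out, and (ii) is a corrected version.
- The lower bound $\frac12\varepsilon|\log\varepsilon|+O(\varepsilon)$ for the $L^1$ error is derived there from $\int_0^{1/2}u_\varepsilon\,\mathrm dt$. Since $u_\varepsilon(0)\sim\varepsilon$ and $u_\varepsilon(\frac12)\sim\sqrt\varepsilon$, (3) shows that this integral is $\frac14\varepsilon|\log\varepsilon|+O(\varepsilon)$. The stated lower bound is nevertheless true, by (iii).

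## 4 Towards the general linear-quadratic case

Section 4 of [2] asks how to treat the problem

$$
\operatorname*{Min}_{u\ge0}\ \tfrac12\|y(T)\|^2+\tfrac12\int_0^T\|u-r\|^2\mathrm dt;\qquad \dot y=Ay+Bu,\quad y(0)=y^0, \tag{9}
$$

with the penalty $-\varepsilon\sum_i\int_0^T\log u_i\,\mathrm dt$. Here $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, and we take $r:[0,T]\to\mathbb R^m$ of class $C^1$. First-order expansions for such problems are due to [1]. We show that, for regular junctions, the leading term can be computed directly.

Let $c_i(t)$ be the $i$-th column of $e^{(T-t)A}B$, and set $\phi_0(x)=[x]_+$. For $\varepsilon\ge0$, the equation for the final costate $q_\varepsilon=p_\varepsilon(T)=y_\varepsilon(T)$ is [2, (48)]

$$
q_\varepsilon=e^{TA}y^0+\sum_{i=1}^m\int_0^Tc_i\,\phi_\varepsilon(r_i-c_i^\top q_\varepsilon)\,\mathrm dt. \tag{10}
$$

Since $\phi_\varepsilon$ is continuous and nondecreasing, (10) is the critical point equation of a strongly convex $C^1$ function on $\mathbb R^n$. It therefore has exactly one solution. The verification in Section 3, applied componentwise, shows that $u_i=\phi_\varepsilon(r_i-c_i^\top q_\varepsilon)$ is the optimal control.

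**Proposition 4.** *Assume that $r$ is $C^1$, and that every zero $\tau$ of each $\sigma_i:=r_i-c_i^\top q_0$ lies in $(0,T)$ and satisfies $\dot\sigma_i(\tau)\ne0$. Then*

$$
q_\varepsilon=q_0+\varepsilon|\log\varepsilon|\,\big(M^{-1}b+o(1)\big),
$$

*where*

$$
M=I+\sum_i\int_{\{\sigma_i>0\}}c_ic_i^\top\mathrm dt,\qquad b=\sum_i\ \sum_{\tau:\,\sigma_i(\tau)=0}\frac{c_i(\tau)}{|\dot\sigma_i(\tau)|}.
$$

*Proof.* Put $g_\varepsilon=\phi_\varepsilon-\phi_0$. In the notation of Lemma 1,

$$
0<g_\varepsilon(x)=\min\{u,v\}=\phi_\varepsilon(-|x|)\le\varepsilon/|x|.
$$

For fixed $a>0$ we have $\phi_\varepsilon(0)=\sqrt\varepsilon$ and $\phi_\varepsilon(-a)\sim\varepsilon/a$, so (3) gives $\int_{-a}^ag_\varepsilon=\varepsilon|\log\varepsilon|+O(\varepsilon)$. Thus $g_\varepsilon/(\varepsilon|\log\varepsilon|)$ is an approximate identity on $[-a,a]$.

The zeros of $\sigma_i$ are finite in number. Substitute $x=\sigma_i(t)$ near each of them, and use $g_\varepsilon(\sigma_i)=O(\varepsilon)$ elsewhere. This gives

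$$
b_\varepsilon:=\sum_i\int_0^Tc_i\,g_\varepsilon(\sigma_i)\,\mathrm dt=\varepsilon|\log\varepsilon|\,(b+o(1)).
$$

Let $d=q_\varepsilon-q_0$. Subtracting the equations (10) for $\varepsilon$ and for $0$ gives $M_\varepsilon d=b_\varepsilon$, where

$$
M_\varepsilon=I+\sum_i\int_0^T\!\!\int_0^1\phi_\varepsilon'(\sigma_i-s\,c_i^\top d)\,c_ic_i^\top\,\mathrm ds\,\mathrm dt .
$$

The derivative $\phi_\varepsilon'(x)=\frac12(1+x/\sqrt{x^2+4\varepsilon})$ lies in $(0,1)$. Hence $M_\varepsilon-I$ is positive semidefinite, and $\|d\|\le\|b_\varepsilon\|\to0$.

Moreover, $\phi_\varepsilon'$ tends to the indicator function of $(0,\infty)$, uniformly away from $0$. Dominated convergence gives $M_\varepsilon\to M$, and the result follows from $d=M_\varepsilon^{-1}b_\varepsilon$. ■

**Remark.** For problem (1) we have $M=\frac32$ and $b=\frac12$, which recovers the coefficient $\frac13$ in (2).

## 5 Concluding remarks

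In the model example, the lack of differentiability in $\varepsilon$ requires no perturbation theory. The integral of the control depends only on its two endpoint values. The bound $\delta^2\le\varepsilon$ determines these accurately enough to leave a quadratic equation for $\delta$.

This reduction uses the fact that $2t-p$ is affine in time. For problem (9) we have computed only the leading term, and we have not treated tangential junctions or junctions at the endpoints.
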